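# Minimax rates and binned kernel density estimators for random fields that are non-stationary on a connected set

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary random field on $\{1,\dots,n\}^N$, $N\ge2$, is observed after arbitrary alterations on an unknown connected set containing at most a proportion $\varepsilon$ of the sites. We determine the minimax rate for estimating the marginal density at a point when the original field is i.i.d., its density is $s$-Hölder, and the set and the alterations may depend on the field. The rate is $n^{-Ns/(2s+1)}+\varepsilon_*^{\,s/(s+1-1/N)}$, where $\varepsilon_*=\varepsilon$ for $N\ge3$ and $\varepsilon_*=\varepsilon/\log^{1/4}(e/\varepsilon)$ for $N=2$. For deterministic alterations the rate is the same up to a power of $\log n$. For $N\ge3$ it is attained by a clipped binned kernel estimator, also for fields with bounded joint densities and fast enough polynomial mixing. The lower bound rests on an exact coupling of two Gaussian fields with different means that disagree only on a small connected set.

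## 1 Introduction

A stationary random field $(X^*_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ with marginal density $f^*$ is often available only in a distorted form, such as

$$X_{\mathbf i}=\vartheta(\mathbf i)+(1+\zeta(\mathbf i))X^*_{\mathbf i},\qquad \mathbf i\in I_n=\{1,\dots,n\}^N. \tag{1.1}$$

Write $\hat n=n^N$, and let $a(y)=a_0+\delta\lfloor (y-a_0)/\delta\rfloor$ be rounding to a grid of mesh $\delta$. The binned kernel density estimator (BKDE, see Hall and Wand [8]) is

$$\tilde f(x)=\frac1{\hat nh}\sum_{\mathbf i\in I_n}A_{\mathbf i},\qquad A_{\mathbf i}=K\Big(\frac{x-a(X_{\mathbf i})}h\Big). \tag{1.2}$$

Harel, Lenain and Ngatchou-Wandji [9] study its consistency and asymptotic normality for mixing fields that fail to be stationary on a set of neighboring sites. They treat the case of a single site. This leaves two questions: how large can the set be, and does it help that its sites are neighbors?

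We take the set to be connected, with at most $k=\varepsilon\hat n$ sites and with unknown position and shape. Unlike [9], we assume nothing about the observations on it.

Without geometry, the benchmark is Huber's contamination model [10]. There Liu and Gao [14] found the pointwise minimax rate $\hat n^{-s/(2s+1)}+\varepsilon^{s/(s+1)}$ for $s$-Hölder densities. Blocks of outliers in lattice data are considered by Gierse and Fried [6]. Connected anomalies have a minimax theory of *detection* against a known background, developed by Arias-Castro et al. [1, 2] and by Chatterjee and Zeitouni [4]. We know of no minimax result for estimating the background itself.

For $0<\varepsilon\le1$ put

$$\kappa=1-\frac1N,\qquad \Lambda(\varepsilon)=\begin{cases}\log^{1/4}(e/\varepsilon),&N=2,\\ 1,&N\ge3,\end{cases}\qquad \varepsilon_*=\frac{\varepsilon}{\Lambda(\varepsilon)}.$$

Suppose that $X^*$ is i.i.d. and that the set and the values on it may depend on $X^*$. Our main result, Theorem 3, is that the minimax risk is of exact order

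$$\hat n^{-s/(2s+1)}+\varepsilon_*^{\,s/(s+\kappa)}. \tag{1.3}$$

Connectedness therefore changes the exponent, by an amount that depends on the dimension of the lattice. The rate of the stationary case survives if and only if

$$k=O\big(n\log^{1/4}n\big)\quad(N=2),\qquad k=O\big(\hat n^{(s+1/N)/(2s+1)}\big)\quad(N\ge3).$$

For scattered outliers the limit is $\hat n^{s/(2s+1)}$.

There are three complements.

- For mixing fields satisfying (A3) below, a clipped BKDE attains (1.3) with $\varepsilon$ in place of $\varepsilon_*$. It keeps the limit law of the stationary case for sets $h^{-1/N}$ times larger than (1.2) tolerates (Theorem 1). The logarithmic gain in the plane is proved for i.i.d. fields only.
- For the mean of an i.i.d. Gaussian field, known to lie in $[0,1]$, the rate is $\hat n^{-1/2}+\varepsilon_*$ (Corollary 1). Here connectedness helps in the plane and in no higher dimension.
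- In model (1.1) with i.i.d. $X^*$ and deterministic $\vartheta,\zeta$ supported by a connected set, (1.3) remains a lower bound up to a power of $\log n$ (Theorem 4). We do not determine the logarithmic factor in that model.

Several ideas come from elsewhere. The factor $h^{1/N}$ is the scaling of greedy lattice animals (Martin [15]; see also [3]). The planar upper bound uses the flatness of a curve at most scales, as in Jones [11], an entropy count in the spirit of Leighton and Shor [12], and a minimum distance estimator [5]. The lower bound uses a multiscale random curve related to the unpredictable paths of [7, 2]. We hide the curve exactly by a martingale form of the representation of a Lipschitz image of a Gaussian vector as an average of two Gaussian vectors (Song [16, Lemma 2.4]). Theorem 4 uses moment matching as in [13].

Section 2 fixes the notation and the assumptions. Section 3 contains the results and their proofs.

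## 2 General assumptions

Throughout, $N\ge2$ and $x\in\mathbb R$ is fixed. Connectedness refers to the nearest-neighbor graph. We write $|\cdot|$ for cardinality and for the Euclidean norm, and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ depend only on $N$ and on $s,L,K,M,\nu$ below. A star marks a quantity computed from $X^*$ instead of $X$.

(A1):

- There is a connected set $S\subset I_n$, possibly empty, with $|S|\le k$ and $X_{\mathbf i}=X^*_{\mathbf i}$ for $\mathbf i\notin S$. Here $1\le k\le\hat n$ and $\varepsilon=k/\hat n$.
- The set $S$ and the values $(X_{\mathbf i})_{\mathbf i\in S}$ may be random and may depend on $X^*$.

(A2):

- The density $f^*$ belongs to the class $\mathcal H$ of densities $f$ with $|f^{(l)}(u)-f^{(l)}(v)|\le L|u-v|^{s-l}$, where $l$ is the largest integer smaller than $s>0$.
- The kernel $K$ is Lipschitz and supported by $[-1,1]$, with $\int K=1$ and $\int u^jK(u)du=0$ for $1\le j\le l$.
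- We have $0<\delta\le h\le1$ and $\hat nh\ge1$.

(A3):

- The field $X^*$ is strictly stationary. Its values at any $N+1$ or fewer distinct sites have a joint density bounded by $M$.
- Let $\alpha_{u,v}(m)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events determined by $X^*$ on two sets of at most $u$ and $v$ sites, at sup-norm distance at least $m$. For some $\nu\ge0$,
$$\alpha_{u,v}(m)\le M(u+v)^\nu m^{-N(N+1+\nu)}.$$

The class $\mathcal H$ is uniformly bounded [18, Section 1.2], so i.i.d. fields satisfy (A3). Put $\ell=\lceil h^{-1/N}\rceil$. Then $\ell\le n$ and $1\le h\ell^N\le2^N$. The support of $K$, its Lipschitz property and Taylor's formula give

$$|A_{\mathbf i}|\le\|K\|_\infty 1\{|X_{\mathbf i}-x|\le2h\},\qquad |h^{-1}EA^*_{\mathbf i}-f^*(x)|\le C(h^s+\delta/h). \tag{2.1}$$

The coordinatewise projection of $\mathbb Z^N$ onto a cube preserves connectedness and does not increase cardinality. We may therefore construct connected sets in $\mathbb Z^N$ and project them afterwards.

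## 3 Main results

### 3.1 A clipped binned estimator: risk and central limit theorem

**Lemma 1** *A nonempty connected set of at most $k$ sites is the range of a closed nearest-neighbor walk with fewer than $2k$ steps. It meets at most $2^N(1+2k/r)$ cubes of any grid of integer side $r$.*

*Proof.* Walk around a spanning tree. Any $r$ consecutive positions of the walk meet at most $2^N$ cubes. ∎

Let $\omega=(2N+1)/(2N+2)$, and fix an integer $b\ge2$ and a number $T>0$. Consider nested grids of cubes of side $\ell_j=\ell b^j$, with a corner at $(1,\dots,1)$. The last level $J$ is the least $j\ge0$ with $\ell_j\ge n$, so that one top cube contains $I_n$. Put $T_j=Tb^{\omega j}$.

A cube $Q$ of level $j$ receives an input $U_Q$. It keeps

$$V_Q=\max\{-T_j,\min(U_Q,T_j)\}$$

and passes the overflow $O_Q=U_Q-V_Q$ to its parent. At level $0$ the input is $\sum_{\mathbf i\in Q\cap I_n}A_{\mathbf i}$. At higher levels it is the sum of the overflows of the children. Define

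$$\check f(x)=\frac1{\hat nh}\sum_QV_Q=\tilde f(x)-\frac{O_{\rm top}}{\hat nh}, \tag{3.1}$$

where the sum runs over all levels. This takes $O(\hat nh)$ clipping operations.

**Proposition 1** *There are constants $b,T$, depending only on $N,K,M,\nu$, such that under (A1)-(A3)*

$$\hat nh\,E|\check f(x)-\tilde f^*(x)|\le C\big\{(\hat nh)^{\omega/N}+kh^{1/N}\big\}. \tag{3.2}$$

*Proof.* If $Q$ does not meet $S$, then $V_Q=V^*_Q$. Otherwise $|V_Q-V_Q^*|\le2T_j$. Since $\omega<1$, Lemma 1 gives

$$\hat nh\,|\check f(x)-\check f^*(x)|\le\sum_{j\le J}2^{N+1}T_j(1+2k/\ell_j)\le C(T_J+k/\ell).$$

Moreover $T_J\le C(\hat nh)^{\omega/N}$. By (3.1), it remains to show that $E|O^*_{\rm top}|\le T_J$. With $p=N+1$, we prove by induction that

$$E|U^*_Q|^p\le b^{-N}T_j^p\quad\text{for every cube $Q$ of level } j. \tag{3.3}$$

At level $0$, the bounds on the joint densities, (2.1) and $h\ell^N\le2^N$ give $E|U_Q^*|^p\le C$. So (3.3) holds there if $T$ is large enough, given $b$.

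Assume (3.3) at level $j$. Since $|O_Q|\le|U_Q|1\{|U_Q|>T_j\}$, we get $E|O^*_Q|^q\le b^{-N}T_j^q$ for $1\le q\le p$. Split the $b^N$ children of a cube of level $j+1$ into $2^N$ classes by the parities of their grid coordinates. Distinct cubes $Q_1,\dots,Q_r$ of one class are at distance at least $\ell_j$ from each other. Let $p_1,\dots,p_r$ be positive integers with sum $p$. Applying $|\mathrm{Cov}(Y,Z)|\le4\alpha\|Y\|_\infty\|Z\|_\infty$ a total of $r-1$ times,

$$E\prod_{t=1}^r|O^*_{Q_t}|^{p_t}\le b^{-Nr}T_j^p+4p\,(\|K\|_\infty\ell_j^N)^p\,M(p\ell_j^N)^\nu\ell_j^{-N(p+\nu)}=b^{-Nr}T_j^p+C_1,$$

where $C_1$ does not depend on $j$, $b$ or $T$.

Expand the $p$-th power of the sum over a class according to the partitions of $\{1,\dots,p\}$. There are at most $p^p$ partitions, and one with $r$ blocks gives at most $b^{Nr}$ terms. Hence, at level $j+1$,

$$E|U^*_Q|^p\le2^{Np}p^p\,(T_j^p+b^{Np}C_1).$$

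Choose $b^{1/2}\ge2^{Np+1}p^p$, and then $T^p\ge b^{Np}C_1$. The right-hand side is at most $b^{1/2}T_j^p=b^{-N}T_{j+1}^p$. ∎

We keep these values of $b$ and $T$, which have not been optimized.

**Theorem 1** *Assume (A1)-(A3).*

*(i) If $h=\max\{\hat n^{-1/(2s+1)},\varepsilon^{1/(s+\kappa)}\}$ and $\delta\le h^{s+1}$, then*

$$E|\check f(x)-f^*(x)|\le C\big(\hat n^{-s/(2s+1)}+\varepsilon^{s/(s+\kappa)}\big).$$

*(ii) If $\hat nh\to\infty$ and $k=o(h^{-1/N}\sqrt{\hat nh})$, then $\sqrt{\hat nh}\,(\check f(x)-\tilde f^*(x))\to0$ in $L_1$. If in addition $X^*$ is i.i.d., $h\to0$ and $\delta/h\to0$, then $\sqrt{\hat nh}\,(\check f(x)-E\tilde f^*(x))$ converges in distribution to $\mathcal N(0,f^*(x)\|K\|_2^2)$.*

*Proof.* For $\mathbf i\ne\mathbf j$, (A3) gives $|\mathrm{Cov}(A^*_{\mathbf i},A^*_{\mathbf j})|\le C\min(h^2,|\mathbf i-\mathbf j|^{-2N})$. Splitting the sum at distance $\ell$ yields $\mathrm{Var}\,\tilde f^*(x)\le C/(\hat nh)$. Since $\omega/N<1/2$, (2.1) and (3.2) bound the risk by

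$$C\{h^s+\delta/h+(\hat nh)^{-1/2}+\varepsilon h^{-\kappa}\}.$$

This proves (i). Part (ii) follows from (3.2) and Lindeberg's theorem. ∎

By (ii), any central limit theorem for $\tilde f^*$ under mixing passes to $\check f$; see [17, 9] for results of this kind. In contrast, $k$ altered sites can move (1.2) by a multiple of $k/(\hat nh)$, so the ordinary BKDE needs $k=o(\sqrt{\hat nh})$.

### 3.2 A logarithmic gain in the plane

In this subsection $N=2$. We first cover every connected set by a thin tube taken from a small family.

**Lemma 2** *Let $m,k,J$ be positive integers with $m\le k$ and $4^J\le\sqrt m$. There are families $\mathcal T_j$, $J<j\le2J$, of subsets of $I_m$ such that*

$$|\mathcal T_j|\le\exp(Ck2^{-j}),\qquad |B|\le Ck2^j/\sqrt J\quad(B\in\mathcal T_j),$$

*and every connected subset of $I_m$ with at most $4k$ sites lies in a member of some $\mathcal T_j$. The constant $C$ is absolute.*

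*Proof.* Let $R\in[8k,9k]$ be a multiple of $4^J$. By Lemma 1, the set is the range of a map $\gamma:\mathbb Z/R\mathbb Z\to I_m$ with steps of length at most $1$. Write $\mathrm{av}$ for the average over $t\in\mathbb Z/R\mathbb Z$, and put

$$D_j(t)=\gamma(t+2^j)-2\gamma(t)+\gamma(t-2^j),$$

$$d_j^2=4^{-j}\,\mathrm{av}|D_j(t)|^2,\qquad e_j=4^{-j}\,\mathrm{av}|\gamma(t+2^j)-\gamma(t)|^2.$$

The parallelogram law gives $d_j^2=4(e_j-e_{j+1})$. Hence $\sum_{j\ge0}d_j^2\le4$.

Let $w_j(t)$ be the largest distance, on $[t,t+2^j]$, between $\gamma$ and the linear interpolation of its two endpoints. Inserting dyadic midpoints one level at a time shows that

$$w_j(t)\le\sum_{i<j}\Big(\sum_{0<r<2^{j-i}}|D_i(t+r2^i)|^2\Big)^{1/2}.$$

It follows that

$$\mathrm{av}\,(w_j+|D_j|)\le2^j\sum_{i\le j}2^{-(j-i)/2}d_i.$$

By Young's inequality, the sums on the right form a sequence in $j$ with bounded $\ell_2$ norm. So for some $j\in(J,2J]$ the left-hand side is at most $Cw$, where $w=2^j/\sqrt J\in[1,2^j]$. Choosing a suitable residue class modulo $2^j$, we obtain times $t_i=t_0+i2^j$ with

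$$\sum_{0\le i<R'}\big(w_j(t_i)+|D_j(t_i)|\big)\le CR'w,\qquad R'=R2^{-j}.$$

Let $v_i$ be a point of $w\mathbb Z^2$ nearest to $\gamma(t_i)$. Put $\rho_i=\lceil w_j(t_i)/w\rceil+1$ and $z_i=(v_{i+1}-2v_i+v_{i-1})/w\in\mathbb Z^2$. Then $\sum_i(\rho_i+|z_i|)\le CR'$.

Let $B$ consist of the sites within distance $\rho_iw$ of the segment $[v_i,v_{i+1}]$ for some $i$. It contains the range of $\gamma$. The lengths of the segments and the radii $\rho_iw\ge1$ are at most $C2^j$, so

$$|B|\le C2^jw\sum_i\rho_i\le Ckw.$$

The set $B$ is determined by $v_0$, $v_1$ and the integers $(\rho_i,z_i)$. These take at most $Cm^4e^{CR'}$ values. Finally, $\log m\le\sqrt m\le k2^{-j}$. ∎

**Proposition 2** *There is an absolute constant $\eta_0>0$ with the following property. Let $(W^*_{\mathbf q})_{\mathbf q\in I_m}$ be i.i.d. with mean $\theta$, and assume $\log Ee^{t(W_{\mathbf q}^*-\theta)}\le C_0t^2$ for $|t|\le1$. Let $W$ agree with $W^*$ outside a possibly random connected set of at most $k$ sites, where $k\ge m$ and $\eta=k/m^2\le\eta_0$. Then there is an estimator $\hat\theta$, depending only on $W$ and $k$, with*

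$$E|\hat\theta-\theta|\le C\{m^{-1}+\eta/\Lambda(\eta)\},$$

*where $C$ depends only on $C_0$.*

*Proof.* Apply Lemma 2 with $J=\lfloor\frac14\log_2(1/\eta)\rfloor$. If $\eta_0$ is small, then $J\ge1$ and every covering set has at most $Cm^2\sqrt\eta\le m^2/2$ sites. Let $\|z\|$ be the maximum of $|\sum_{\mathbf q\in B}z_{\mathbf q}|$ over $B=I_m$ and over all covering sets $B$.

Chernoff's bound with $t=J^{1/4}2^{-j}\le1$ gives

$$P\Big(\max_{B\in\mathcal T_j}\Big|\sum_{\mathbf q\in B}(W^*_{\mathbf q}-\theta)\Big|>ukJ^{-1/4}\Big)\le2\exp\{-(u-C)k2^{-j}\}.$$

Since $k2^{-j}\ge2^{2J-j}$, we can sum over $j$ and integrate over $u\ge C+1$. The sum over $I_m$ has variance at most $2C_0m^2$. Therefore

$$E\|W^*-\theta\|\le C(m+kJ^{-1/4}).$$

Let $(W',\hat\theta)$ minimize $\|W'-\hat\theta\|$ over real $\hat\theta$ and over arrays $W'$ that agree with $W$ outside some connected set of at most $k$ sites. This amounts to finitely many linear programs, so a measurable minimizer exists. The pair $(W^*,\theta)$ is a competitor.

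Join the exceptional sets of $W'$ and $W^*$ by a path. The result is connected and has at most $4k$ sites. Hence $W'=W^*$ outside some covering set $B$. Summing over $I_m\setminus B$ gives

$$\tfrac12m^2|\hat\theta-\theta|\le2\|W'-\hat\theta\|+2\|W^*-\theta\|\le4\|W^*-\theta\|.\qquad∎$$

### 3.3 Gaussian fields that differ only on a connected set

**Lemma 3** *Let $(M_t)_{0\le t\le t_1}$ be a continuous vector martingale with $M_0$ deterministic and matrix bracket $\langle M\rangle_{t_1}\le\mathrm{Id}$ almost surely. On an extension of the probability space there are $Y^0\sim\mathcal N(0,\mathrm{Id})$ and $Y^1\sim\mathcal N(2M_0,\mathrm{Id})$ with $Y^1-Y^0=2M_{t_1}$.*

*Proof.* Let $\Delta=M_{t_1}-M_0$ and $Z=(\mathrm{Id}-\langle M\rangle_{t_1})^{1/2}G$, where $G$ is an independent standard Gaussian vector. For every vector $v$,

$$Ee^{iv\cdot(Z\pm\Delta)}=e^{-|v|^2/2}\,E\exp\big(\pm iv\cdot\Delta+\tfrac12\langle v\cdot M\rangle_{t_1}\big)=e^{-|v|^2/2},$$

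because the exponential local martingale is bounded. Take $Y^0=Z-\Delta$ and $Y^1=Z+\Delta+2M_0$. ∎

**Theorem 2** *Let $N\ge2$. There are $c,C>0$, depending only on $N$, such that the following holds for all $m\ge1$, $0<\eta\le1$ and $0\le\mu\le c\eta/\Lambda(\eta)$. One can couple an i.i.d. $\mathcal N(0,1)$ field $Y^0$ on $I_m$, an i.i.d. $\mathcal N(\mu,1)$ field $Y^1$ on $I_m$ and a random connected set $S'$ so that*

$$Y^0=Y^1\ \text{ outside }S',\qquad E|S'|\le C(m+\eta m^N).$$

*Proof.* We first work in the tile $\{0,\dots,H-1\}^N$, where $H=2^J$ and $J\ge1$. Put $D=N-1$. Write its sites as $(u,y)$ with $0\le u<H$ and $y\in(\mathbb Z/H\mathbb Z)^D$. Let $\lambda=\sqrt J$ if $N=2$, and $\lambda=1$ otherwise.

*Step 1: a random curve.* Put $L_j=\lambda2^{jD}$ and $\psi_{j,q}(u)=(1-|u/L_j-q|)_+$ for $q\in\mathbb Z$. Then

$$\sum_q\psi_{j,q}=1,\qquad \sum_q\psi_{j,q}^2\ge\tfrac12,\qquad \sum_u\psi_{j,q}(u)\le3L_j. \tag{3.4}$$

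Take independent standard Gaussian vectors $G_{J+1}$ and $G_{j,q}$ in $\mathbb R^D$, and define

$$\gamma(u)=H\Phi(G_{J+1})+\sum_{j=0}^J2^j\sum_q\psi_{j,q}(u)G_{j,q},$$

with $\Phi$ applied to each coordinate. Only finitely many $G_{j,q}$ occur. Modulo $H$, each $\gamma(u)$ is uniform and independent of the increments of $\gamma$. The choice of $\lambda$ gives

$$E|\gamma(u+1)-\gamma(u)|^2\le C\sum_{j=0}^J4^jL_j^{-2}=C\lambda^{-2}\sum_{j=0}^J4^{j(2-N)}\le C. \tag{3.5}$$

Let $\chi(z)=\prod_{i=1}^D(1-\mathrm{dist}(z_i,H\mathbb Z))_+$. Its integral over the torus is $1$, and $\sum_y\chi(y-z)=1$. Define the random array

$$w(u,y)=\chi(y-\gamma(u)).$$

Then $Ew(u,y)=H^{-D}$ at every site.

*Step 2: the support of $w$.* The support lies in the union, over $e\in\{0,1\}^D$, of the sequences $(u,\lfloor\gamma(u)\rfloor+e \bmod H)$. Join the successive points of each sequence by shortest paths in the tile.

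Given the increments of $\gamma$, a coordinate with increment $z$ wraps around the torus with probability at most $|z|/H$, and a wrap costs at most $H$ steps. By (3.5), the expected total length is at most $CH$. Join these $2^D$ paths to the origin, and add the $N$ edges of the tile through the origin. We obtain a connected set that contains the support of $w$ and has expected size at most $CH$.

*Step 3: a martingale ending at $w$.* Write $G_j=(G_{j,q})_q$ for $j\le J$. Reveal $G_{J+1},G_J,\dots,G_0$ in this order, each as the increment of a Brownian motion over a unit time interval. Let $M_t$ be the conditional expectation of $w$ in the resulting filtration. We claim that its final bracket satisfies

$$\langle M\rangle\le C_2\lambda\,\mathrm{Id}. \tag{3.6}$$

Fix an array $v$ with sections $v_u=v(u,\cdot)$, and put $F_u(z)=\sum_yv(u,y)\chi(y-z)$. Then $v\cdot w=\sum_uF_u(\gamma(u))$. Expand

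$$F_u(z)=\sum_{\xi\in(2\pi/H)\mathbb Z^D}c_u(\xi)e^{i\xi\cdot z}.$$

Parseval's identity and Jensen's inequality give $H^D\sum_\xi|c_u(\xi)|^2\le|v_u|^2$.

Let $F_{u,j}$ be $F_u$ averaged over the displacement of $\gamma(u)$ produced by the levels below $j$. Thus $F_{u,0}=F_u$, and $\mathrm{Lip}(F_{u,0})\le C|v_u|$. For $1\le j\le J+1$, the displacement is an isotropic Gaussian vector with coordinate variance at least $4^j/8$, by (3.4). Therefore

$$\mathrm{Lip}(F_{u,j})^2\le\Big(\sum_\xi|\xi||c_u(\xi)|e^{-4^j|\xi|^2/16}\Big)^2\le C\frac{H^D}{2^{jD}}\sum_\xi|\xi|^2|c_u(\xi)|^2e^{-4^j|\xi|^2/16}. \tag{3.7}$$

Here we used the Cauchy-Schwarz inequality and the bound $\sum_\xi e^{-4^j|\xi|^2/16}\le C(H/2^j)^D$, valid for $2^j\le2H$.

Let $g_j$ be the conditional expectation of $v\cdot w$ given $G_{J+1},\dots,G_j$, regarded as a function of $G_j$ with the other arguments frozen. It is the sum over $u$ of $F_{u,j}$ evaluated at the revealed part of $\gamma(u)$. By (3.4),

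$$\sum_u\Big|\sum_q\psi_{j,q}(u)z_q\Big|^2\le3L_j\sum_q|z_q|^2.$$

The Cauchy-Schwarz inequality then gives

$$\mathrm{Lip}(g_j)^2\le3\cdot4^jL_j\sum_u\mathrm{Lip}(F_{u,j})^2. \tag{3.8}$$

This also holds for $j=J+1$, since $\Phi$ is 1-Lipschitz and $H^3\le4^{J+1}L_{J+1}$.

While $G_j$ is being revealed, $v\cdot M$ has the form $P_{1-t}g_j(B_t)$, where $(P_t)$ is the heat semigroup and $B$ is a Brownian motion. By Itô's formula, its bracket grows by at most $\mathrm{Lip}(g_j)^2$ during this stage. Since $L_j=\lambda2^{jD}$, (3.7) and (3.8) yield

$$\langle v\cdot M\rangle\le C\lambda|v|^2+C\lambda H^D\sum_{u,\xi}|c_u(\xi)|^2\sum_{j\ge1}4^j|\xi|^2e^{-4^j|\xi|^2/16}.$$

The inner sum is bounded uniformly in $\xi$. Hence $\langle v\cdot M\rangle\le C_2\lambda|v|^2$ almost surely. Letting $v$ range over a countable dense set proves (3.6).

*Step 4: conclusion.* Apply Lemma 3 to $rM$ with $0\le r\le(C_2\lambda)^{-1/2}$. For every

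$$0\le\mu\le2(C_2\lambda)^{-1/2}H^{1-N}, \tag{3.9}$$

we obtain a coupling of the two fields on the tile with $Y^1-Y^0=2rw$.

Now let $H$ be the least power of two that is at least $\max\{2,\min(m,\eta^{-1/D})\}$. Since $H\le2\eta^{-1/D}$, the upper bound in (3.9) is at least $c\eta/\Lambda(\eta)$. Cover $I_m$ by a cubic array of at most $(3m/H)^N$ tiles, and use independent couplings in them. The union of the sets from Step 2 is connected through the edges of the tiles. Its expected size is at most $Cm^NH^{1-N}\le C(m+\eta m^N)$. ∎

### 3.4 The minimax rate

Let $\mathcal R(n,k)=\inf\sup E|\hat T(X)-f^*(x)|$. The infimum is over all estimators $\hat T$. The supremum is over all $f^*\in\mathcal H$ and all joint laws of $(X^*,X)$ for which $X^*$ is i.i.d. with density $f^*$ and (A1) holds.

**Theorem 3** *Let $N\ge2$ and $s,L>0$. There are $c,C>0$, depending only on $N,s,L$, such that for all $n\ge1$ and $1\le k\le\hat n$,*

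$$c\le\frac{\mathcal R(n,k)}{\hat n^{-s/(2s+1)}+\varepsilon_*^{\,s/(s+\kappa)}}\le C.$$

*Proof of the upper bound.* For $N\ge3$ this is Theorem 1(i). Let $N=2$, and take

$$h=\max\{\hat n^{-1/(2s+1)},\varepsilon_*^{1/(s+1/2)}\},\qquad\delta=h^{s+1}.$$

We must attain the risk $Ch^s$. Since $\mathcal H$ is bounded, we may assume that $h$ is smaller than a constant of our choice.

Put $m=\lfloor n/\ell\rfloor$, and let $W_{\mathbf q}$, $\mathbf q\in I_m$, be the sums of the $A_{\mathbf i}$ over the complete squares of side $\ell$. The $A^*_{\mathbf i}$ are bounded and have variance at most $Ch$. So $W^*$ satisfies the exponential moment condition of Proposition 2. By Lemma 1, the altered squares lie in a connected set of at most $k'=m+4+\lceil8k/\ell\rceil$ squares.

The functions $u\Lambda(u)$ and $u/\Lambda(u)$ increase on $(0,1]$. Thus $\varepsilon\le\varepsilon_*\Lambda(\varepsilon_*)\le Ch^{s+1/2}\Lambda(h)$. Also $1/m\le Ch^s$. It follows that

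$$\eta=k'/m^2\le C(1/m+\varepsilon\ell)\le Ch^s\Lambda(h).$$

For small $h$, this implies $\eta\le\eta_0$ and $\eta/\Lambda(\eta)\le Ch^s$. By Proposition 2 and (2.1), the estimator $\hat\theta/(\ell^2h)$ has risk at most $Ch^s$.

*Proof of the lower bound.* The bound $c\hat n^{-s/(2s+1)}$ holds without alterations [18, Section 2.5]. Put $h=\varepsilon_*^{1/(s+\kappa)}$. We may therefore assume $h\ge\hat n^{-1/(2s+1)}$. We may also assume $k\ge C_3n$ for a large constant $C_3$. Indeed, otherwise $\varepsilon\le C_3\hat n^{-\kappa}$, and $\kappa\ge1/2$ gives $h\le C\hat n^{-1/(2s+1)}$.

*Two densities.* By dilating a fixed smooth density, choose a density $f_0$ with Hölder constant at most $L/2$ that equals a constant $c_0\in(0,2^{-N-2}]$ on $[x-1,x+1]$. Let $\varphi$ be smooth and supported by $[-1,1]$, with $\int\varphi=0$ and $|\varphi|\le\varphi(0)=1$. Put $\varphi_h=\varphi((\cdot-x)/h)$ and

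$$f_1=f_0+c_1h^s\varphi_h.$$

For small $c_1\le c_0/2$, we have $f_1\in\mathcal H$.

Both densities give the window $[x-h,x+h]$ the probability $2c_0h$. On the window, consider the probability densities $g_\pm=(1\pm\varphi_h)/(2h)$. Conditioned on the window, $f_0$ and $f_1$ are mixtures of $g_+$ and $g_-$. The weights of $g_+$ are respectively $\frac12$ and $\frac12(1+c_1h^s/c_0)$. Write the latter as $\Phi(\mu)$. Then $0\le\mu\le Cc_1h^s$.

*Assigning sites to slots.* Mark the sites of $I_n$ independently with probability $2c_0h$. Divide $I_n$ into cells of side $\ell$, indexed by $I_{m_0}$ with $m_0=\lceil n/\ell\rceil$. The expected number of marks in a cell is at most $1/2$.

Call the points of $\{1,2,\dots\}^N$ slots. In each row parallel to the first axis, treat the marked sites in the order of their cells. Give each one the first free slot of the row at or after the index of its cell. Let $d_{\mathbf q}$ be the distance from the slot $\mathbf q$ to the cell index of its occupant, with $d_{\mathbf q}=0$ for a free slot.

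If $d_{\mathbf q}\ge r\ge1$, the maximal run of occupied slots ending at $\mathbf q$ has some length $r'>r$. All its occupants come from the $r'$ cells of the run. These cells contain $r'$ or more marks with probability at most $(\sqrt e/2)^{r'}$. Hence

$$P(d_{\mathbf q}\ge r)\le Ce^{-cr}. \tag{3.10}$$

Let $m=C_4m_0$, where $C_4$ is a large integer. If a slot outside $I_m$ is occupied, so is slot $m+1$ of its row. By (3.10), this event has probability at most $Cm_0^{N-1}e^{-c(m-m_0)}\le1/4$.

*The coupling.* Put $\eta=\min(1,c_2\varepsilon h^{-\kappa})$, with $c_2\le1$ chosen below. Since $\eta\ge c_2\varepsilon$ and $\varepsilon_*h^{-\kappa}=h^s$, we have $\eta/\Lambda(\eta)\ge c'h^s$, where $c'>0$ depends on $c_2$. Once $c_2$ is fixed, Theorem 2 therefore applies to $\mu$ if $c_1$ is small enough.

Take its $(Y^0,Y^1,S')$ independent of the marks. Extend $Y^0$ and $Y^1$ to the remaining slots by independent variables with the same respective laws. At an unmarked site, let $X^0_{\mathbf i}=X^1_{\mathbf i}$ be drawn from $f_0$ conditioned on the complement of the window. At a marked site with slot $\mathbf q$, draw one value from $g_+$ and one from $g_-$. For $j=0,1$, let $X^j_{\mathbf i}$ be the first value if $Y^j_{\mathbf q}>0$, and the second otherwise. All these draws are independent.

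Distinct sites have distinct slots, so $X^j$ is i.i.d. with density $f_j$.

Join the points $\ell\mathbf q$, $\mathbf q\in S'$, along a spanning tree of $S'$. Join each of them to the occupant of $\mathbf q$, if there is one, by a path of at most $\ell(d_{\mathbf q}+N)$ steps. By independence and (3.10), the resulting connected set $S$ satisfies

$$E|S|\le C\ell\,E|S'|\le C(n+\eta h^\kappa\hat n)\le C(C_3^{-1}+c_2)k.$$

Choose $C_3$ and $c_2$ to make this at most $k/4$. Then, on an event $\mathcal E$ of probability at least $1/2$, we have $|S|\le k$ and $X^0=X^1$ outside $S$.

Put $X=X^1$ on $\mathcal E$ and $X=X^0$ elsewhere. The pair $(X^0,X)$ satisfies (A1) with density $f_0$, and the pair $(X^1,X^1)$ satisfies it with density $f_1$. For every estimator,

$$E|\hat T(X)-f_0(x)|+E|\hat T(X^1)-f_1(x)|\ge P(\mathcal E)\,c_1h^s\ge c_1h^s/2.\qquad∎$$

**Corollary 1** *Let $X^*$ be i.i.d. $\mathcal N(\theta,1)$ with $\theta\in[0,1]$. Under (A1), the minimax mean absolute error for $\theta$ is of order $\hat n^{-1/2}+\varepsilon_*$, with constants depending only on $N$.*

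*Proof.* The proportion of positive observations estimates $\Phi(\theta)$ with mean error at most $\hat n^{-1/2}+\varepsilon$. Projecting it onto $[\Phi(0),\Phi(1)]$ and inverting gives the upper bound for $N\ge3$. For $N=2$, apply Proposition 2 with $\max(k,n)$ in place of $k$. If this number exceeds $\eta_0n^2$, the bound is trivial.

The lower bound $c\hat n^{-1/2}$ is classical, and it suffices when $k\le C_3n$. Otherwise, apply Theorem 2 with $m=n$ and $\eta=c_2\varepsilon$, and conclude as in the last paragraph of the preceding proof. ∎

### 3.5 Deterministic alterations

The set constructed in Theorem 3 depends on the field. We now show that this dependence does not affect the exponent. Let $\mathcal R_0(n,k)$ be the minimax risk in model (1.1) when $X^*$ is i.i.d. with density in $\mathcal H$, and $\vartheta,\zeta$ are unknown deterministic functions that vanish outside a connected set of at most $k$ sites. The value $\zeta(\mathbf i)=-1$, which describes a site stuck at $\vartheta(\mathbf i)$, is allowed.

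**Theorem 4** *For $N\ge2$, $n\ge2$ and $1\le k\le\hat n$,*

$$c\Big\{\hat n^{-s/(2s+1)}+\Big(\frac{\varepsilon}{\log^{7/2}\hat n}\Big)^{s/(s+\kappa)}\Big\}\le\mathcal R_0(n,k)\le\mathcal R(n,k).$$

*Proof.* Only the lower bound needs proof. Put $h=(\varepsilon/\log^{7/2}\hat n)^{1/(s+\kappa)}$. As before, we may assume $h\ge\hat n^{-1/(2s+1)}$. Choose $J\ge0$ so that $H=\ell2^J\in[n,2n]$. We work on $I_H$ and restrict to $I_n$ at the end.

*Two densities.* Keep $f_0$ and $c_0$. Let $g=h^{-1}\varphi_0((\cdot-x)/h)$, where $\varphi_0\le1$ is a smooth density supported by $[-1,1]$ with $\varphi_0(0)\ge1/2$. Put $\tau=c_1h^{s+1}$ and

$$f_1=e^{-\tau}f_0+(1-e^{-\tau})g.$$

For small $c_1$, we have $f_1\in\mathcal H$ and $f_1(x)-f_0(x)\ge cc_1h^s$. With $\varpi=c_0h$, we can write $f_0=\varpi g+(1-\varpi)g_0$ for a density $g_0$.

With a random subset of $I_H$ associate the field drawn independently from $g$ on the subset and from $g_0$ elsewhere. Let $*$ be the convolution of signed measures on subsets induced by union. Exponentials below refer to this commutative product, and $\|\cdot\|$ is the total variation norm. Let $[B]$ be the point mass at the subset $B$, and put

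$$\partial_{\mathbf i}=[\{\mathbf i\}]-[\emptyset],\qquad\mathcal L_0=\tau\sum_{\mathbf i\in I_H}\partial_{\mathbf i}.$$

Let $\Pi$ be the law of a Bernoulli($\varpi$) subset. Then $\Pi$ produces an i.i.d. field with density $f_0$, and $\Pi*e^{\mathcal L_0}$ produces one with density $f_1$.

*A random cluster.* Choose two of the $2^N$ dyadic subcubes of $I_H$ uniformly, and repeat independently inside each chosen cube, for $J$ generations in all. Choose one uniform site in each of the $2^J$ final cubes. The resulting set $Z$ satisfies $P(\mathbf i\in Z)=2^JH^{-N}$. Joining the corner of each chosen cube to that of its parent, and each site to the corner of its cube, puts $Z$ in a connected set of at most $CH(J+1)$ sites that contains $(1,\dots,1)$.

Let $\Gamma_t$ be the law of $Z$ after each point is kept independently with probability $t$. The density of $\Pi*\Gamma_t$ with respect to $\Pi$ is

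$$E_Z\prod_{\mathbf i\in Z}(1+t\xi_{\mathbf i})=1+\sum_{j\ge1}t^ju_j,\qquad \xi_{\mathbf i}(B)=\varpi^{-1}1\{\mathbf i\in B\}-1.$$

The $u_j$ are orthogonal in $L_2(\Pi)$.

Let $Z'$ be an independent copy of $Z$, and let $N_j$ count the cubes of generation $j$ chosen by both. Then $(N_j)$ is a Galton-Watson process with at most two children and mean offspring $2^{2-N}\le1$. So $E(1+z)^{N_1}\le1+z+z^2/2$ for $z\ge0$. Each iteration of $z\mapsto z+z^2/2$ lowers $1/z$ by at most $1/2$. With $t_0^2=c_0/(J+1)$, and since $\varpi\ell^N\ge c_0$, we obtain

$$1+\sum_{j\ge1}t_0^{2j}\|u_j\|_2^2\le E(1+t_0^2/\varpi)^{|Z\cap Z'|}\le E\Big(1+\frac1{J+1}\Big)^{N_J}\le2. \tag{3.11}$$

*Moment matching.* Let $q=\lceil\log_2\hat n\rceil$. For polynomials $\psi$ of degree at most $q$, Markov's inequality gives $|\psi'(0)|\le(4q^2/t_0)\max_{[0,t_0/2]}|\psi|$. By the Hahn-Banach theorem, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,t_0/2]$ such that, for these polynomials,

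$$\int\psi\,d\sigma=\tau H^N2^{-J}\psi'(0),\qquad\|\sigma\|\le4\tau H^N2^{-J}q^2/t_0.$$

Put $\mathcal L_\pm=\int(\Gamma_t-[\emptyset])\,d\sigma_\pm(t)$. In $\mathcal L_+-\mathcal L_-$, the term of degree one in $t$ gives $\mathcal L_0$, and the terms of degrees $2,\dots,q$ vanish. By (3.11),

$$\|\Pi*(\mathcal L_+-\mathcal L_--\mathcal L_0)\|\le\|\sigma\|2^{-q}.$$

Apply the identity $e^A-e^B=(A-B)*\int_0^1e^{tA+(1-t)B}dt$ with $A=\mathcal L_+$ and $B=\mathcal L_0+\mathcal L_-$. The integral is a probability measure, so

$$\|\Pi*e^{\mathcal L_+}-\Pi*e^{\mathcal L_0}*e^{\mathcal L_-}\|\le\|\sigma\|2^{-q}. \tag{3.12}$$

*Conclusion.* Each of $e^{\mathcal L_\pm}$ is the law of a union of a Poisson number of thinned clusters, the mean number being at most $\|\sigma\|$. This union lies in a connected set of expected size at most

$$CH(J+1)\|\sigma\|\le C\hat n\tau\ell\log^{7/2}\hat n\le Cc_1k.$$

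For small $c_1$, this is at most $k/8$, and the right-hand side of (3.12) is at most $1/8$.

Overwrite an i.i.d. $f_0$ field by fresh draws from $g$ on an independent set with law $e^{\mathcal L_+}$. Do the same for an i.i.d. $f_1$ field, with $e^{\mathcal L_-}$. By (3.12), the two observed laws are at total variation distance at most $1/8$.

Conditioning on the connected set having at most $k$ sites moves each law by at most $1/8$. The conditioned laws are mixtures of admissible instances of (1.1), with $\zeta=-1$ at the overwritten sites, and their distance is less than $1/2$. Le Cam's two-point bound gives $\mathcal R_0(n,k)\ge ch^s$. ∎
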